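# How Much Is an Adversarial Example Worth? Minimax Rates for Learning a Decision Boundary from Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Zeng, Zhang, Lin and Jin analyze training densities proportional to $|\eta-1/2|^{-\beta}$, and explain the benefit of adversarial examples by treating them as a sample with large $\beta$. We ask which $\beta$ an attack actually provides, and answer by matching minimax rates. For a boundary of Hölder smoothness $s>1$, the Euclidean attack provides $\beta=\min\{1,2-2/s\}$, and no norm does better. The $\ell_1$ and $\ell_\infty$ attacks provide $\beta=1-1/s$, and no norm does worse. For $s\le1$, no norm improves on random sampling. A single formula covers every $\ell_p$ attack when the smoothness is at most the dimension. No fixed norm reaches the active learning rate for $s<2$, but a randomly rotated $\ell_\infty$ attack reaches it for every $s>1$.

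## 1 Introduction

Adversarial examples lie next to the decision boundary, which makes them attractive as training data. To explain their value, Yu et al. [1] introduce the densities
$$\mu_\beta(x)\propto|\eta(x)-1/2|^{-\beta},$$
where $\eta$ is the regression function. They argue that nearest neighbor and kernel classifiers improve as $\beta$ grows. They then train shadow classifiers on adversarial examples and attribute the observed gains to a larger $\beta$.

An attack, however, does not sample from $\mu_\beta$. It moves a random point to the nearest part of the boundary, so it favors the parts that stick out and may almost never visit the others. It is therefore unclear which $\beta$, if any, describes an attack.

We say that an attack is *worth* $\beta$ if $n$ of its adversarial examples give the same minimax error rate as $n$ labeled draws from $\mu_\beta$. The value $0$ is passive learning, and the limiting value $1$ is active learning. Our main result is that, for a boundary of smoothness $s$ in $\mathbb R^d$, the $\ell_p$ attack is worth
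$$
\beta(s,q)=\min\Big\{1,\ \frac{(1-1/s)_+}{1-1/q}\Big\},\qquad
q=\begin{cases}\max\{p,2\},&1<p\le\infty,\\ \infty,&p=1.\end{cases}\tag{1}
$$
For $2<p<\infty$ we need $s\le d$, and we show that some such restriction is necessary when $d\ge3$. For $s>1$ the rates are as follows.

| Training data | Worth | Minimax error |
|---|---|---|
| Random examples | $0$ | $n^{-s/(d-1+s)}$ |
| $\ell_1$ or $\ell_\infty$ attack | $1-1/s$ | $n^{-s/d}$ |
| $\ell_p$ attack, $2<p<\infty$, $s\le d$ | $\beta(s,p)$ | $n^{-s/(d-1+(p-s)_+/(p-1))}$ |
| $\ell_p$ attack, $1<p\le2$ | $\min\{1,2-2/s\}$ | $n^{-s/(d-1+(2-s)_+)}$ |
| Randomly rotated $\ell_\infty$ attack | $1$ | $n^{-s/(d-1)}$ |

Section 2 reviews earlier work and fixes the model. Section 3 proves (1) and examines the region of correct classification. Section 4 analyzes two retraining strategies, and Section 5 concludes.

## 2 Background and Related Work

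### 2.1 Adversarial Attacks

DeepFool [2], the Carlini–Wagner attack [3] and the region-based attack [4] compute or approximate the nearest boundary point in some norm. In the literature on explanations, this point is called the closest counterfactual.

The closest earlier result that we know is due to Dissanayake and Dutta [5]. They reconstruct a *convex* region with $C^2$ boundary from $n$ random Euclidean counterfactuals with error $O(n^{-2/(d-1)})$, and point out the difficulty of boundaries that are neither convex nor concave. They attack one class, while we attack both and take the boundary to be a graph. The case $s=p=2$ of our theorem gives their rate without convexity, together with a matching lower bound.

Other work treats linear models [6, 7], rectangles and Boolean concepts [8], and empirical training on distances to the boundary [9]. The minimax rates of [10] concern attacks at test time, whereas our attacks supply the training data.

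### 2.2 Active Learning

Ducoffe and Precioso [11] use adversarial examples to select queries. For boundaries of smoothness $s$, the passive rate is $n^{-s/(d-1+s)}$ [12]. Freely chosen label queries improve it to $n^{-s/(d-1)}$, up to logarithms [13, 14]. Our learner does not choose its clean points, so any gain comes from the attack. We count adversarial examples and not the work needed to compute them.

### 2.3 Classifiers and their theoretical properties

We use the boundary fragment model of [12]. Let $d\ge2$ and $m=d-1$, and write $x=(u,t)\in\mathbb R^m\times\mathbb R$. The victim classifier is $g_f(u,t)=I(t>f(u))$, and its boundary $\mathcal B$ is the graph of $f$. A point $(u,t)$ *lies over* a set $S$ if $u\in S$. The Euclidean norm is $|\cdot|$, and $B(u,h)$ is a closed Euclidean ball in $\mathbb R^m$.

To avoid edge effects, $f$ is $\mathbb Z^m$-periodic, and sets and data are repeated periodically. Let $\mu_0$ be uniform on $\Omega=[0,1)^m\times[-2,2]$. If $|f|\le1$, then $g_f$ is the Bayes classifier for $\eta=1/2+(t-f(u))/6$. The density of [1] becomes $\mu_\beta\propto|t-f(u)|^{-\beta}$ on $\Omega$, which is integrable exactly when $\beta<1$.

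The *attack* in a norm $\|\cdot\|$ sends $X\sim\mu_0$ to a nearest point $Z\in\mathcal B$, with ties broken lexicographically. The learner sees $n$ independent copies of $(X,g_f(X),Z)$. As in the retraining procedure of [1], labels come from the victim and carry no noise. The minimax error is
$$\mathcal E_n=\inf_{\hat g}\sup_{f\in\Sigma}\mathbb E\,\mu_0(\hat g\ne g_f),$$
where the class $\Sigma$ is defined next.

## 3 Model Analysis

We work under two assumptions.

- The function $f$ belongs to the class $\Sigma$ of periodic functions with $|f|\le1$ and $C^s$ norm at most $L$. That is, derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, and those of top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.
- The constant $L$ is large enough in terms of $d$, $s$ and the norm. Only the lower bounds use this.

Positive constants $c,C,h_0$ may depend on the fixed parameters, but not on $n$, $h$, $u$ or $f$. Throughout, $n$ is sufficiently large.

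The idea of the proofs is this. Finding $f$ to accuracy $h^s$ requires an informative point in most patches of width $h$. Suppose that the boundary has ripples of width $h$ and height $h^s$. Where a sphere of radius $r$ is flattest, it rises by about $h^q/r^{q-1}$ over a distance $h$. It can enter a ripple only if $r\lesssim h^{(q-s)/(q-1)}$. All clean points farther away are sent near the crests and troughs, and the slopes between them stay hidden.

### 3.1 Sampling from $\mu_\beta$

For $0\le\beta\le1$, put
$$R_n(\beta)=n^{-s/(m+s(1-\beta))}.$$

**Theorem 3.1.** *For $0\le\beta<1$, the minimax error from $n$ independent pairs $(X,g_f(X))$ with $X\sim\mu_\beta$ is of order $R_n(\beta)$.*

Accordingly, an attack is worth $\beta\in[0,1]$ if $\mathcal E_n\asymp R_n(\beta)$. This calibration uses standard tools, which we state in a form that also applies to attacks. The first is local polynomial approximation. Averaging over locations removes the logarithm, as in [15].

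A *$\pm$ witness* for $(u,h)$ is a point $(u',t)$ over $B(u,h)$ that is either an attack output or a labeled point with $0<\pm(t-f(u'))\le h^s$. Let $\pi(u,h)$ be the smaller, over the two signs, of the probabilities that one observation supplies such a witness.

Call $\tilde f\in\Sigma$ *consistent* if its graph passes through all attack outputs, lies weakly below the points labeled 1, and lies weakly above those labeled 0. Let $\hat f$ be the pointwise maximum of the consistent functions. The classifier $g_{\hat f}$ has error $\|\hat f-f\|_1/4$.

**Lemma 3.2.** *Let $\gamma\ge0$. Suppose that $\pi(u,h)\ge ch^{m+\gamma}/H(u)$ for all $u$ and all $h\le h_0$, where $H\ge1$ is periodic and measurable. Then*
$$\mathbb E\|\hat f-f\|_1\le Cn^{-s/(m+\gamma)}\int_{[0,1]^m}H^{s/(m+\gamma)}.$$
*If $H\le C$, then also $\mathbb E\|\hat f-f\|_\infty\le C(\log n/n)^{s/(m+\gamma)}$.*

*Proof.* Let $\Delta=\tilde f-f$ with $\tilde f\in\Sigma$, and let $P$ be its Taylor polynomial of degree $\lceil s\rceil-1$ at $u$. On $Q=u+[0,2Nh]^m$ we have $|\Delta-P|\le C(Nh)^s$. By equivalence of norms on polynomials, we also have $|\nabla P|\le C\max_Q|P|/(Nh)$ on $Q$.

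Fix a large integer $N$ and divide $Q$ into $N^m$ cubes of side $2h$, with centers $u+hz_j$. On a cube containing a maximizer of $|P|$, the polynomial has constant sign and $|P|\ge\frac12\max_Q|P|\ge\frac12|\Delta(u)|$. Hence there is a constant $K\ge2$ such that $|\Delta(u)|>Kh^s$ forces $\pm\Delta>h^s$ on some $B(u+hz_j,h)$, for one of the signs. A witness of that sign makes $\tilde f$ inconsistent. Therefore
$$\Pr\big(|\hat f(u)-f(u)|>Kh^s\big)\le2\sum_j e^{-n\pi(u+hz_j,h)}.$$

Let $F(h)$ be the integral of the left side over $u\in[0,1]^m$. By periodicity,
$$F(h)\le C\int\exp\big(-cnh^{m+\gamma}/H(u)\big)\,du\qquad(h\le h_0).$$
Since $F$ is nonincreasing and vanishes for $h\ge1$, this holds for all $h$ after decreasing $c$. The first claim follows from $\mathbb E\|\hat f-f\|_1=Ks\int_0^\infty h^{s-1}F(h)\,dh$.

For the second, take $h=C(\log n/n)^{1/(m+\gamma)}$ with $C$ large. A union bound over an $h/2$-net shows that, with probability at least $1-n^{-s-1}$, every net point has both witnesses at radius $h/2$. Then every $(u,h)$ has both witnesses, and $\|\hat f-f\|_\infty\le Kh^s$. ∎

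The second tool is Assouad's argument, applied to a rippled boundary. Fix a slope $b\in\mathbb R^m$ and a smooth periodic $f_0$ with $|f_0|\le1/2$ and $f_0(u)=b\cdot u$ on a small cube $[-2\delta,2\delta]^m$. Fix a smooth $\psi:\mathbb R^m\to[0,1]$, supported in the unit ball, with $\psi(0)=1$.

Let $1/h$ be a large integer. Let $\xi_1,\dots,\xi_J$ be the points of $h(\mathbb Z^m+e_1/4)$ in $[-\delta,\delta]^m$, so that $J\asymp h^{-m}$, and put $S_j=B(\xi_j,h/30)$. For $\omega\in\{0,1\}^J$ define, periodically,
$$f_\omega(u)=f_0(u)+\kappa h^s\Big[\cos\frac{2\pi u_1}{h}+\frac14\sum_j\omega_j\,\psi\Big(\frac{30(u-\xi_j)}h\Big)\Big].$$
For a small constant $\kappa$, all $f_\omega$ lie in $\Sigma$. Moreover,
$$
|f_\omega-f_0|\le\tfrac12\kappa h^s\ \text{ on each }S_j,\qquad
f_\omega-f_0=\begin{cases}\kappa h^s,&u_1\in h\mathbb Z,\\-\kappa h^s,&u_1\in h(\mathbb Z+\frac12).\end{cases}\tag{2}
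$$
Let $P_\omega$ be the law of one observation under $f_\omega$, and let $\omega^j$ be $\omega$ with bit $j$ flipped.

**Lemma 3.3.** *If, for all small $h$, the average of $\mathrm{TV}(P_\omega,P_{\omega^j})$ over $\omega$ and $j$ is at most $Ch^{m+\gamma}$, then the minimax error is at least $cn^{-s/(m+\gamma)}$.*

*Proof.* The classifiers for $\omega$ and $\omega^j$ disagree on a set $V_j$ that does not depend on $\omega$. These sets are disjoint and have equal measure, of order $h^{m+s}$. At each point of $V_j$, the two error probabilities of any learner sum to at least $1-n\,\mathrm{TV}(P_\omega,P_{\omega^j})$. The error averaged over $\omega$ is thus at least $cJh^{m+s}(1-Cnh^{m+\gamma})$. Choose $h\asymp n^{-1/(m+\gamma)}$ so that the last factor is at least $1/2$. ∎

*Proof of Theorem 3.1.* Integrating the density gives $\pi(u,h)\ge ch^{m+s(1-\beta)}$, so Lemma 3.2 gives the upper bound.

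For the lower bound take $b=0$, and let $\varphi(t)=t^{-\beta}$ for $t>0$ and $\varphi(t)=0$ otherwise. The unnormalized densities for the two labels are $\varphi(\pm(t-f(u)))$. For $a>0$,
$$\int|\varphi(t)-\varphi(t-a)|\,dt\le \frac{2a^{1-\beta}}{1-\beta}.$$
The normalizing constants are at least 1. Hence $\mathrm{TV}(P_\omega,P_{\omega^j})\le Ch^{m+s(1-\beta)}$, and Lemma 3.3 applies. ∎

### 3.2 Minimal-norm attacks

**Theorem 3.4.** *Let $s>0$ and $d\ge2$.*

*(a) Let $1\le p\le\infty$, with $q$ as in (1). The $\ell_p$ attack satisfies $\mathcal E_n\ge cR_n(\beta(s,q))$. It also satisfies $\mathcal E_n\le CR_n(\beta(s,q))$, except possibly when both $2<p<\infty$ and $s>d$.*

*(b) The attack in an arbitrary norm satisfies*
$$cR_n(\beta(s,2))\le\mathcal E_n\le CR_n(\beta(s,\infty)).$$

Thus Euclidean adversarial examples attain the active rate exactly when $s\ge2$, and $\ell_\infty$ examples never do. For Lipschitz boundaries, no norm improves on the passive rate, although every adversarial example lies exactly on the boundary.

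We begin with the upper bounds. Let $\sigma(u,h)$ be the probability that $Z$ lies over $B(u,h)$, so that $\pi\ge\sigma$. For $z=(u,f(u))$ we have $\|Z-z\|\le2\|X-z\|$. Every clean point within distance $ch$ of $z$ therefore contributes, and in any norm
$$\sigma(u,h)\ge ch^{m+1}.\tag{3}$$

To improve on this, we control the direction of the attack. Write $y^{\langle a\rangle}=\operatorname{sign}(y)|y|^a$. For $s>1$ and $1<p<\infty$, define $G=(G_1,\dots,G_m)$ by
$$G_i=(\partial_if)^{\langle1/(p-1)\rangle}.$$
Differentiating $\|x-(u',f(u'))\|_p^p$ in $u'$ shows that every nearest point $(u',f(u'))$ to $x$ satisfies
$$x=(u',f(u'))+\tau\,(-G(u'),1),\qquad\tau=x_d-f(u').\tag{4}$$

For $s=p=2$, the next lemma reflects the tubular neighborhood of a set of positive reach [16]. In general there is no such neighborhood, and we work at one scale $h$ at a time.

**Lemma 3.5.** *Let $s>1$, $1<p<\infty$, $0<\alpha\le1$ and $H\ge1$. Suppose that, at a given $u$, $|G(u+v)-G(u)|\le H|v|^\alpha$ for all $|v|\le1$. Then $\sigma(u,h)\ge ch^{m+1-\alpha}/H$ for $h\le h_0$.*

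*Proof.* Put $T=\epsilon h^{1-\alpha}/H$, where $\epsilon$ is a small constant. The constants $C$ below do not depend on $\epsilon$. If $T\le h$, the claim follows from (3). Otherwise consider the points
$$x=(u,f(u))+\tau_0(-G(u),1)+(y,0),\qquad0\le\tau_0\le T,\quad|y|\le\epsilon h.$$
They form a set of measure $c\epsilon^mh^mT$. It suffices to show that their nearest points lie over $B(u,h)$.

Let $u'=u+v$ and $\tau$ be as in (4). Since $x$ is within $CT$ of $(u,f(u))$, we have $|v|+|\tau|\le CT\le C\epsilon$. Comparing the two expressions for $x$ gives $\tau_0=\tau+f(u+v)-f(u)$, and then
$$v+\big(f(u+v)-f(u)\big)G(u)=\tau\big(G(u+v)-G(u)\big)+y.$$

The left side equals $(I+G(u)\nabla f(u)^\top)v+O(|v|^{\min\{s,2\}})$. This matrix has bounded entries and determinant $1+G(u)\cdot\nabla f(u)\ge1$, so its inverse is bounded. For small $\epsilon$ we can absorb the remainder and obtain
$$|v|\le C\big(TH|v|^\alpha+\epsilon h\big)=C\epsilon\big(h^{1-\alpha}|v|^\alpha+h\big).$$
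If $|v|>h$, the right side is at most $2C\epsilon|v|<|v|$, a contradiction. ∎

When $p>2$, the root defining $G$ is singular at the zeros of $\partial_if$, however smooth $f$ is. To show that this costs little on average, we use a theorem of Ghisi and Gobbino [17, Theorem 2.2]:

> Let $a>1$, let $\phi$ have finite $C^a$ norm on a bounded interval, and let $\rho$ be continuous with $|\rho|^a=|\phi|$. Then $\rho\in W^{1,\lambda}$ for $1\le\lambda<a/(a-1)$. The norm $\|\rho'\|_{L^\lambda}$ is bounded in terms of $a$, $\lambda$, the length of the interval and $\|\phi\|_{C^a}$.

We need a pointwise version in several variables.

**Lemma 3.6.** *Let $a>1$, let $\phi:\mathbb R^m\to\mathbb R$ be periodic with $\|\phi\|_{C^a}\le C$, and put $\rho=\phi^{\langle1/a\rangle}$. There is a periodic measurable $M:\mathbb R^m\to[1,\infty]$ such that*
$$|\rho(u+v)-\rho(u)|\le CM(u)|v|\quad(v\ne0),\qquad\int_{[0,1]^m}M^\lambda\le C_\lambda\quad\Big(0<\lambda<\frac a{a-1}\Big).$$

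*Proof.* Put $l=\lceil a\rceil-1$. Choose a finite set $E$ of unit vectors such that no nonzero homogeneous polynomial of degree at most $l$ vanishes on all of $E$. Define
$$M(u)=1+\|\rho\|_\infty+\max_{e\in E}\ \sup_{0<|r|\le1}\frac{|\rho(u+re)-\rho(u)|}{|r|}.$$
On a line parallel to $e$, the supremum is at most twice the one-dimensional maximal function of $\partial_e\rho$, restricted to a segment of bounded length. The quoted theorem, the Hardy–Littlewood inequality and Fubini's theorem give the integral bound for $1<\lambda<a/(a-1)$. Smaller $\lambda$ follow because $M\ge1$.

Fix $u$ with $M=M(u)<\infty$, and put $\rho_0=|\rho(u)|$. We claim that
$$|\partial_e^j\phi(u)|\le C\rho_0^{a-j}M^j\qquad(e\in E,\ 1\le j\le l).$$
If $\rho_0=0$, then $|\phi(u+re)|\le(M|r|)^a$ for $|r|\le1$, so these derivatives vanish. Otherwise put $r_0=\rho_0/M\le\min\{1,\rho_0\}$. For $|r|\le r_0$ we have $|\phi(u+re)|\le(2\rho_0)^a$, and the Taylor remainder is at most $C\rho_0^a$. The Taylor polynomial in $r$ is thus bounded by $C\rho_0^a$ on $[-r_0,r_0]$. Its $j$th coefficient is therefore at most $C\rho_0^ar_0^{-j}$, as claimed.

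By the choice of $E$, the same bound holds for all partial derivatives of order $j$. With $\Psi(r)=r(\rho_0+r)^{a-1}$, Taylor's formula gives
$$|\phi(u+v)-\phi(u)|\le C\sum_{j=1}^l\rho_0^{a-j}(M|v|)^j+C|v|^a\le C\Psi(M|v|).$$
On the other hand,
$$|\phi(u+v)-\phi(u)|=a\Big|\int_{\rho(u)}^{\rho(u+v)}|y|^{a-1}dy\Big|\ge c\,\Psi\big(|\rho(u+v)-\rho(u)|\big),$$
because $|y|$ is at least half its maximum on a quarter of the interval of integration. Since $\Psi$ is increasing and $\Psi(Ar)\ge A\Psi(r)$ for $A\ge1$, the lemma follows. ∎

For the lower bounds we need a flat direction on the unit sphere. For $2\le q\le\infty$, call a norm *$q$-flat* if there exist a slope $b\in\mathbb R^m$ and a maximizer $w$ of $\Lambda(v,t)=t-b\cdot v$ over the unit ball such that $e=(e_1,b_1)$ satisfies
$$\|w+\theta e\|\le1+C|\theta|^q\quad\text{for all small }|\theta|.$$
For $q=\infty$, the right side means 1. Note that $\Lambda(e)=0$.

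The $\ell_p$ norm is $q$-flat for the $q$ in (1). For $p\ge2$, take $b=0$ and $w=e_d$. For $1\le p<2$, take $b=e_1$ and $w=2^{-1/p}(e_d-e_1)$.

Every norm is 2-flat. Indeed, the top of its unit ball is the graph of a concave function $\chi$. By Alexandrov's theorem, $\chi$ has a second-order expansion at some interior point $v_0$. Take $w=(v_0,\chi(v_0))$ and $b=\nabla\chi(v_0)$.

**Lemma 3.7.** *Let the norm be $q$-flat, build $f_\omega$ with the corresponding slope $b$, and put $\gamma=s(1-\beta(s,q))$. For small $h$ and every $\omega$, the probability that $Z$ lies over $\bigcup_jS_j$ is at most $Ch^\gamma$.*

*Proof.* We may assume that $\gamma>0$. By (1), $\gamma\le\min\{1,s\}$, and $\gamma+q(1-\gamma)\ge s$ when $q<\infty$.

Let $x$ have a nearest point $z$ over some $S_j$. Put $r=Ah^\gamma$ with $A$ a large constant. We show that $\|x-z\|<r$.

Suppose not, and first let $x$ be above the graph. Let $x'$ be the point of $[z,x]$ with $\|x'-z\|=r$. The closed ball of radius $r$ about $x'$ is contained in the closed ball of radius $\|x-z\|$ about $x$. It therefore has no point strictly below the graph. For small $h$, it lies over $[-2\delta,2\delta]^m$.

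Put $\theta_0=h/r\le1/A$. Let $\zeta=C\theta_0^q\le1$, with $\zeta=0$ if $q=\infty$. By flatness, the ball about $x'$ contains the segment
$$y_\theta=x'-\frac r{1+\zeta}(w+\theta e),\qquad|\theta|\le\theta_0.$$
We have $\Lambda(x')\le\Lambda(z)+r\Lambda(w)$. Also, $r\zeta\le CA^{1-q}h^s$ if $q<\infty$, and $r\zeta=0$ otherwise. For large $A$, (2) gives
$$\Lambda(y_\theta)\le\Lambda(z)+r\zeta\Lambda(w)<\kappa h^s.$$

The first coordinate of $y_\theta$ covers an interval of length $2h/(1+\zeta)\ge h$, so it lies in $h\mathbb Z$ for some $\theta$. There the graph has $\Lambda=\kappa h^s$ by (2). Hence $y_\theta$ is strictly below the graph, a contradiction. If $x$ is below the graph, use the segment $x'+\frac r{1+\zeta}(w+\theta e)$ and the troughs in (2) instead.

Every such $x$ is therefore within vertical distance $C(h^\gamma+h^s)\le Ch^\gamma$ of the graph of $f_0$. This band has measure at most $Ch^\gamma$. ∎

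*Proof of Theorem 3.4.* **Lower bounds.** If $f$ and $\tilde f$ agree outside a set $S$, the laws of one observation satisfy
$$\mathrm{TV}(P_f,P_{\tilde f})\le P_f(Z\text{ over }S)+P_{\tilde f}(Z\text{ over }S)+\mu_0(g_f\ne g_{\tilde f}).\tag{5}$$
To see this, use the same $X$ for both. If neither output lies over $S$, then both outputs lie on both graphs. Both are then nearest points for both graphs, and the tie rule makes them equal.

The sets $S_j$ are disjoint. By (5) and Lemma 3.7, the average of $\mathrm{TV}(P_\omega,P_{\omega^j})$ is at most $Ch^\gamma/J+Ch^{m+s}\le Ch^{m+\gamma}$. Lemma 3.3 now gives the lower bounds in (a) and (b).

**Upper bounds.** The clean labels give $\pi\ge ch^{m+s}$. Together with (3), this gives $\pi\ge ch^{m+\min\{1,s\}}$. Lemma 3.2 then proves (b), and it proves (a) when $s\le1$ or $p\in\{1,\infty\}$.

Now let $s>1$ and $1<p<\infty$, and put
$$\alpha=\min\Big\{1,\frac{s-1}{q-1}\Big\},\qquad\text{so that}\qquad s(1-\beta(s,q))=1-\alpha.$$
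The gradient of $f$ is Hölder with exponent $\min\{1,s-1\}$. On bounded sets, $y^{\langle1/(p-1)\rangle}$ is Hölder with exponent $1/(q-1)$. If $p\le2$ or $s\le2$, then $G$ is uniformly $\alpha$-Hölder, and Lemmas 3.5 and 3.2 finish the proof.

It remains to treat $p>2$ and $2<s\le d$. Apply Lemma 3.6 to each $\partial_if$ with $a=\min\{s,p\}-1$. Call the roots $\rho_i$, and let $M$ be the maximum of the resulting functions. Since $G_i=\rho_i^{\langle\alpha\rangle}$, Lemma 3.5 applies with $H(u)=CM(u)^\alpha$. The integral in Lemma 3.2 is then $C\int M^\lambda$, where
$$\lambda=\frac{\alpha s}{d-\alpha}\le\frac s{s-1}<\frac a{a-1}.$$
It is bounded uniformly over $\Sigma$, which completes the proof. ∎

### 3.3 The region of correct classification

The guarantees in [1] state that a classifier is correct outside a band around the boundary. The corresponding minimax width is
$$\mathcal W_n=\inf_{\hat g}\sup_{f\in\Sigma}\mathbb E\,\sup\big\{|t-f(u)|:(u,t)\in\Omega,\ \hat g(u,t)\ne g_f(u,t)\big\}.$$
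Clearly $\mathcal W_n\ge\mathcal E_n$. If $s\le2$ or $p\notin(2,\infty)$, the preceding proof used a bounded $H$, so the two agree up to a logarithmic factor. In the remaining case they can differ by a power of $n$.

**Theorem 3.8.** *Let $d\ge3$, $s>2$, $2<p<\infty$ and $\gamma=(p-2)/(p-1)$. The $\ell_p$ attack satisfies*
$$cn^{-s/(m+\gamma)}\le\mathcal W_n\le C(\log n/n)^{s/(m+\gamma)},\qquad\mathcal E_n\ge cn^{-(s+m)/(m+\gamma)}.$$

For $2<p\le s\le d$, the attack therefore attains the active rate on average but not uniformly. A single saddle point causes the gap. The last bound also shows that (1) fails when $s\ge p$ and $s>m^2/\gamma$, so the exception in Theorem 3.4 cannot simply be removed.

*Proof.* The field $G$ is uniformly Hölder with exponent $1/(p-1)=1-\gamma$. Lemmas 3.5 and 3.2 give the upper bound.

For the lower bounds, take a smooth periodic $f_0$ with $|f_0|\le1/2$ that equals $u_1^2-u_2^2$ near the origin. Put $f_1=f_0+\kappa h^s\psi(u/h)$ with $\kappa\le1$ small. For either function, let $x$ have a nearest point $z$ over $B(0,h)$, with $\tau$ as in (4). We claim that $|\tau|<Ah^\gamma$, where $A=4^{p/(p-1)}$.

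Suppose that $\tau\ge Ah^\gamma$, so that also $\tau\ge h^2$. Then $x$ is above the graph, because the segment $(z,x]$ misses the graph and $(-G,1)\cdot(-\nabla f,1)>0$. Put $y=z\pm4he_1+h^2e_d$, choosing the sign of $x_1-z_1$. Then $|x_1-y_1|\le\max\{|x_1-z_1|,4h\}$ and $(\tau-h^2)^p\le\tau^p-h^2\tau^{p-1}$. Hence
$$\|x-y\|_p^p\le\|x-z\|_p^p+(4h)^p-h^2\tau^{p-1}\le\|x-z\|_p^p,$$
so $y$ is on or above the graph. But $y$ has height at most $3h^2$, while the graph at its horizontal position has height at least $9h^2-h^2$. This is a contradiction.

If $\tau\le-Ah^\gamma$, use $y=z\pm4he_2-h^2e_d$ in the same way. Its height is at least $-2h^2$, while the graph there has height at most $-7h^2$. This proves the claim.

On $B(0,h)$ we have $|\nabla f|\le Ch$, so $|G|\le Ch^{1-\gamma}$. By (4), $x$ lies over $B(0,Ch)$ and $|x_d|\le Ch^\gamma$. Now (5) gives $\mathrm{TV}(P_{f_0},P_{f_1})\le Ch^{m+\gamma}$.

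Take $h=cn^{-1/(m+\gamma)}$ with $c$ small. At every point between the two graphs, the two error probabilities sum to at least $1/2$. The point $(0,\kappa h^s/2)$ gives $\mathcal W_n\ge ch^s$. Integrating over all such points gives $\mathcal E_n\ge ch^{m+s}$. ∎

## 4 Adversarial Active Learning

The procedure of [1] has three steps:

1) Train a victim classifier.
2) Generate adversarial examples against it.
3) Fit a shadow classifier to them.

We give a simple choice for step 3 that is nearly optimal, and a change to step 2 that overcomes the lower bound for fixed norms.

**Nearest neighbor shadow classifier.** Use the Euclidean attack. Let $\nu_i=\pm(X_i-Z_i)/|X_i-Z_i|$, with the plus sign if $X_i$ has label 1. Fix any $0<\varepsilon\le1/n$. Train the Euclidean 1-NN rule on the points $Z_i+\varepsilon\nu_i$, labeled 1, and $Z_i-\varepsilon\nu_i$, labeled 0.

**Theorem 4.1.** *Let $1<s\le2$. With probability at least $1-1/n$, this classifier is correct on*
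$$\big\{(u,t):|t-f(u)|>C(\log n/n)^{s/(d+1-s)}\big\}.$$

This matches Theorem 3.4 up to the logarithm, and the rule needs no knowledge of $s$ or $L$.

*Proof.* Apply Lemma 3.5 with $\alpha=s-1$, and the net argument of Lemma 3.2. With probability at least $1-1/n$, every point of $\mathcal B$ is within $h=C(\log n/n)^{1/(d+1-s)}$ of some $Z_i$. Note that $\varepsilon\le h$.

Let $y$ be misclassified, let $D$ be its distance to $\mathcal B$, and let its nearest training point belong to pair $i$. Then $|y-Z_i|\le D+3h$. By (4), $\nu_i$ is the upward normal at $Z_i$, so the bisector of the pair is the tangent plane there. Hence $y$ lies vertically between this plane and $\mathcal B$. Its vertical distance to $\mathcal B$ is thus at most $C|y-Z_i|^s$, and it suffices to show that $|y-Z_i|\le4h$.

Otherwise, let $y'\in[Z_i,y]$ be at distance $4h$ from $Z_i$. Then $|y-y'|\le D-h$, so $y'$ has the same class as $y$ and is at distance at least $h$ from $\mathcal B$. It is also on the same side of the tangent plane as $y$, so it too lies between the plane and $\mathcal B$. This gives $h\le C(4h)^s$, which is false for large $n$. ∎

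**Randomly rotated $\ell_\infty$ attack.** For each clean point, draw an independent uniformly distributed orthogonal matrix $O$, and attack in the norm $x\mapsto\|Ox\|_\infty$.

**Theorem 4.2.** *For every $s>1$, this attack is worth $\beta=1$. That is, $\mathcal E_n\asymp n^{-s/(d-1)}$.*

The $\ell_\infty$ norm is a worst fixed norm by Theorem 3.4. Once randomized, it beats every fixed norm for $1<s<2$. The reason is that a random cube often touches the boundary with a corner, and a corner fits into every ripple.

*Proof.* Fix $u$, and let $\nu$ be the upward unit normal at $(u,f(u))$. With probability at least $c$, all rows $o_i$ of $O$ satisfy $o_i\cdot\nu\ge1/(2\sqrt d)$. Fix such an $O$, and put $w=\sum_io_i$.

For $z'=(u',f(u'))$, the ball of radius $r$ about $z'+rw$ is
$$z'+\Big\{\sum_i\lambda_io_i:0\le\lambda_i\le2r\Big\}.$$
Each $y$ in this ball satisfies $\nu\cdot(y-z')\ge|y-z'|/(2\sqrt d)$. On the other hand, since $s>1$, any $y,z'\in\mathcal B$ in a fixed small neighborhood of $(u,f(u))$ satisfy $|\nu\cdot(y-z')|\le|y-z'|/(4\sqrt d)$.

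For $|u'-u|\le h\le h_0$ and $0<r\le h_0$, the point $z'$ is therefore the unique nearest point to $z'+rw$. In particular, the map $(u',r)\mapsto z'+rw$ is injective. Its Jacobian is $(-\nabla f(u'),1)\cdot w\ge c$. Thus $\sigma(u,h)\ge ch^m$, and Lemma 3.2 gives the upper bound.

For the lower bound, (5) remains valid when both experiments use the same $O$. Since the $S_j$ are disjoint, the average total variation is at most $2/J+Ch^{m+s}\le Ch^m$. Lemma 3.3 with $\gamma=0$ completes the proof. ∎

## 5 Conclusion

We have determined the exponent $\beta$ that connects the sampling densities of [1] to minimal-norm attacks. It depends on the smoothness of the boundary and the flatness of the unit ball. The Euclidean norm is optimal among fixed norms, and random rotation attains the active rate for all $s>1$.

These are worst-case rates in fixed dimension, with exact attacks and noiseless labels. For $2<p<\infty$ and $s>d$, the exact order of $\mathcal E_n$ remains open in general. Theorem 3.8 shows that isolated critical points of the boundary can affect it.
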